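# Quantized control of strict-feedback systems without parameter bounds: the optimal performance radius is m cells for a Chebyshev output drift with m unknown coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The narrowest tube in which the output of a strict-feedback system can be kept from quantized states is determined when no parameter bounds are available. The first state equation contains an unknown combination of $m$ Chebyshev functions, such as a polynomial of degree $m-1$, and its other terms have known bounds. The remaining equations obey a known growth envelope up to an unknown factor, and all control coefficients are positive. Firstly, for measurement errors bounded by $\delta$, a barrier-free switching controller keeps the states and the input bounded and confines the output to a tube of radius $2m\delta+\varepsilon$. The radius drops to at most $2\delta+\varepsilon$ after any prescribed time. Secondly, for the uniform quantizer with cell length $l=2\delta$, no deterministic causal controller that is free of instantaneous blow-up enforces a radius below $ml$. Thirdly, if the growth envelope is removed from any one equation, no such controller can prevent finite escape.

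## I. Introduction

With exact measurements, transient performance can be prescribed with almost no knowledge of the plant. The switching controller of [1], funnel control [2] and approximation-free prescribed performance control (PPC) [3] meet a preassigned error specification however large the uncertain terms are. Recent robust adaptive designs such as [4] also dispense with parameter bounds. These designs use exact values of the signals they feed back. In particular, the barrier functions of [2], [3] become singular when a measurement jumps across the barrier.

For quantized or noisy states, the available designs use more information about the plant. Global robustness of strict-feedback systems to measurement disturbances was established in [5]. Using known bounding functions, [6] steers the output to a set slightly larger than the quantization error. Adaptive backstepping with quantized states was developed in [7] under global Lipschitz conditions. Performance guarantees under quantization were given in [8], subject to design conditions that were corrected in [9].

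The closest work is the barrier function-free PPC (BFPPC) of Liu, Huang, Wen, Zhou and Huang [10]. For non-Lipschitz systems with quantization error $\delta$, it gives a tube of radius $2\delta+\varepsilon$ around a prescribed curve issuing from the initial output. Its gains are computed from known bounds on all the nonlinearities, which PPC did not need.

This exchange raises a question: *how much wider must the tube be if those bounds are not known?* Limits of feedback under uncertainty have been studied for discrete-time stabilization [11], [12], where the obstruction is the sampling delay. Here the controller may react instantly and with any finite input, and only the resolution of the sensor is limited. Two difficulties arise. 1) An unknown drift can carry the output across a cell arbitrarily fast. 2) A slow passage through one cell need not bound the speed in the next, because a very large drift may nearly vanish at one point.

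The contributions of this paper are as follows.

1) A controller is designed for systems whose first equation contains $m$ unbounded coefficients of a Chebyshev system. It enforces the radius $2m\delta+\varepsilon$ for all parameter values and initial states, and it recovers the radius of [10] after an arbitrarily short time. The other equations need only be bounded by an unknown multiple of a known function of arbitrary growth.

2) The constant $2m\delta$ is shown to be optimal for the uniform quantizer, among deterministic causal controllers that do not blow up instantly. To our knowledge, neither a parameter-independent radius nor such a lower bound was previously available for this class.

3) The growth envelope is shown to be indispensable for these controllers. Thus approximation-free PPC has no deterministic counterpart for a fixed uniform state quantizer.

## II. Prescribed performance with quantized states and unknown parameters

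### A. Problem statement and preliminaries

For $n\ge2$ and $m\ge1$, consider

$$
\begin{cases}
\dot x_1=\theta^T\varphi(x_1)+f_1(t,x_1)+g_1(t,x_1)x_2,\\
\dot x_i=f_i(t,\bar x_i)+g_i(t,\bar x_i)x_{i+1},\quad i=2,\dots,n,
\end{cases}\tag{1}
$$

where $\bar x_i=[x_1,\dots,x_i]^T$, the input is $x_{n+1}=u$, and the output is $x_1$. The vector $\theta\in\mathbb R^m$ is unknown and unrestricted. The functions $f_i,g_i$ are unknown and continuous. Write $\psi=\theta^T\varphi$.

*Assumption 1:* There are a known nondecreasing function $F:[0,\infty)\to[1,\infty)$ and an unknown constant $\Theta\ge1$ such that all $g_i>0$ and

$$
\max\{|f_1|,g_1,1/g_1\}\le F(|x_1|),\qquad
\max\{|f_i|,g_i,1/g_i\}\le\Theta F(\|\bar x_i\|_\infty),\quad i\ge2.\tag{2}
$$

*Assumption 2:* The function $\varphi$ is known and locally Lipschitz. Its components form a Chebyshev system: for every $\theta\ne0$, the function $\theta^T\varphi$ has at most $m-1$ real zeros.

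Examples are $\varphi=[1,x_1,\dots,x_1^{m-1}]^T$ and any $m$ distinct real exponentials. The choice $F(s)=e^s$ admits all polynomials in the states as $f_2,\dots,f_n$, with unknown degrees and coefficients.

*Assumption 3:* The controller receives only Borel measurable readings $q_i(t)$ satisfying

$$|q_i(t)-x_i(t)|\le\delta\quad\text{for all }t\ge0,\tag{3}$$

where $\delta>0$ is known.

The main example is $q_i=Q(x_i)$, where $Q$ is the uniform quantizer with cell length $l=2\delta$:

$$Q(\xi)=kl\quad\text{for }\zeta_k\le\xi<\zeta_{k+1},\qquad \zeta_k=(2k-1)\delta,\quad k\in\mathbb Z.\tag{4}$$

*Assumption 4:* The reference $y_d$ and the performance function $\rho$ are known and continuously differentiable. They satisfy $|y_d|\le Y_0$, $|\dot y_d|\le Y_1$, $\rho(0)=1$, $0\le\rho\le1$ and $|\dot\rho|\le\rho_M$, with known constants.

Let $x^0=x_1(0)$. As in [10], performance is measured by

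$$e=x_1-y^*,\qquad y^*(t)=y_d(t)+\rho(t)\big(x^0-y_d(0)\big).\tag{5}$$

***Optimal radius problem:*** A radius $R$ is *enforceable* if a single controller keeps $x$ and $u$ bounded and ensures $|e(t)|\le R$ for all $t\ge0$, for every plant and every initial state. The bounds on $x$ and $u$ may depend on the solution. Find the infimum $R^*$ of the enforceable radii.

Let $\mathcal V=\{\theta^T\varphi:\theta\in\mathbb R^m\}$. We use the following classical zero count.

*Lemma 1 ([13], Ch. I, Theorem 4.2):* Let $0\ne p\in\mathcal V$ and $\alpha<\alpha'$. Give weight two to each zero of $p$ in $(\alpha,\alpha')$ at which $p$ does not change sign. Give weight one to every other zero in $[\alpha,\alpha']$. Then the total weight is at most $m-1$.

*Lemma 2:* Let $I=[-Y,Y]$ and $\eta>0$, and let $\|\cdot\|_I$ be the maximum norm on $I$. There exist $\mu\in(0,\eta/4]$ and $C\ge1$ such that, for all $\psi\in\mathcal V$ and $M>0$, each of the following conditions implies $\|\psi\|_I\le CM$.

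(a) $|\psi|\le M$ on a subset of $I$ of measure at least $\eta/2$.

(b) $\psi\ge-M$ on some interval $[\alpha,\alpha']\subset I$, except on a set of measure at most $\mu$. Moreover, $\psi\le M$ at points $\xi_1,\dots,\xi_m\in I\cap[\alpha-2\mu,\alpha'-\eta]$ satisfying

$$\xi_k\ge\alpha+\eta/2\ \ (k\ge2),\qquad \xi_{k'}-\xi_k\ge\eta/2\ \ (k'\ge k+2).\tag{6}$$

*Proof:* A set of measure at least $\eta/2$ contains $m$ points with mutual distances at least $\eta/(4m)$. Such tuples form a compact subset of $I^m$. On this subset the interpolation matrix $[\varphi_j(\xi_k)]$ is invertible by Assumption 2, so its inverse is uniformly bounded. This proves (a).

Suppose that no constants work for (b). For each large integer $s$, take a counterexample with $\mu=1/s$ and $C=s$, scaled so that $\|\psi_s\|_I=1$. Then $M_s<1/s$. Along a subsequence, $\psi_s$ converges uniformly to some $p\in\mathcal V\setminus\{0\}$, and the points $\alpha,\alpha',\xi_k$ converge.

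In the limit, $\xi_k\in[\alpha,\alpha'-\eta]$, $p\ge0$ on $[\alpha,\alpha']$, and $p(\xi_k)\le0$. Hence every $\xi_k$ is a zero of $p$. By (6), at most one of them equals $\alpha$, and at most two coincide at any interior point. Since interior zeros have weight two, the total weight is at least $m$. This contradicts Lemma 1. ∎

The reflected space $\{\xi\mapsto-\psi(-\xi):\psi\in\mathcal V\}$ also satisfies Assumption 2. We always take $\mu$ and $C$ valid for both spaces.

### B. Controller design

Fix $\varepsilon>0$ and $T>0$. Choose $\eta>0$ such that $(m+4)\eta\le\varepsilon$ and $2\delta/\eta$ is an integer. Put

$$\lambda=2\delta+\eta,\quad N=\lambda/\eta,\quad q^0=q_1(0),\quad r(t)=y_d(t)+\rho(t)\big(q^0-y_d(0)\big).$$

Both $|\dot r|$ and $|\dot y^*|$ are bounded by $r_1=Y_1+\rho_M(|q^0|+\delta+Y_0)$. Choose $T_0>0$ with $2T_0\le T$ and $2r_1T_0\le\eta$. Set

$$Y=2Y_0+|q^0|+(2m+1)\delta+\varepsilon+1,\quad I=[-Y,Y],\quad G=F(Y),\quad D=3\delta+1.\tag{7}$$

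Take $\mu,C$ from Lemma 2 and define

$$P(A)=G(1+A+D),\qquad \kappa(B)=D+G(G+B).\tag{8}$$

An outer loop generates a command $a(t)$ for $x_2$. At *update* instants, the command may jump, and the outer loop supplies bounds $|a|\le A$ and $|\dot a|\le A'$ valid until the next update. An inner loop makes $x_2$ follow this command.

**1) Inner loop.** This loop combines the initial-error cancellation and invariant box of [10] with the idea of switching to larger gains when a test fails [1], [14]. It runs in stages $j=1,2,\dots$, starting at times $t_j$, with $t_1=0$. At $t_j$, compute

$$b=\delta+\max_{i\ge2}|q_i(t_j)|,\qquad o=q_2(t_j)-a(t_j),\qquad h=\frac{2^{-j}\mu}{G(1+|o|)},$$

and let $w(t)=o\max\{0,1-(t-t_j)/h\}$ during the stage. Start from

$$\nu_2=\delta,\qquad X_2=\max\{Y,A+|o|+\delta+1\},\qquad S_1=A'+|o|/h.$$

For $i=2,\dots,n$ in turn, define

$$\Gamma_i=jF(X_i),\qquad \gamma_i=b+2+\Gamma_i(\Gamma_i+S_{i-1}+1),\tag{9}$$

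$$\nu_{i+1}=b+\gamma_i\nu_i,\qquad X_{i+1}=\max\{X_i,\ \nu_{i+1}+1+\gamma_i(\nu_i+1)\},$$

$$S_i=\gamma_i(\Gamma_i+\Gamma_iX_{i+1}+S_{i-1}).$$

The control law is

$$\hat z_2=q_2-a-w,\qquad \hat z_{i+1}=q_{i+1}+\gamma_i\hat z_i\ \ (2\le i<n),\qquad u=-\gamma_n\hat z_n.\tag{10}$$

The stage ends at the next update or at the *alarm* time

$$\inf\{t>t_j:\ |\hat z_i(t)|\ge2\nu_i+1\text{ for some }i\},\tag{11}$$

whichever comes first.

**2) Outer loop, learning phase.** For $\sigma=\pm1$ and $k\ge1$, record the hitting times

$$T_k^\sigma=\inf\{t>0:\ \sigma(q_1(t)-q^0)\ge k\eta\},$$

with $\inf\emptyset=\infty$. This phase ends at a time $t_B$ and returns a number $\Psi$, which will be shown to bound $\|\psi\|_I$.

If $m=1$, set $a=0$. Let $t_B$ be the least positive number among $T_0$ and all the $T_k^\sigma$, and put

$$\Psi=\frac{\max_I|\varphi|}{\min_I|\varphi|}\Big(P(0)+\frac{\lambda+\mu}{t_B}\Big).\tag{12}$$

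If $m\ge2$, the output is driven away and back in two moves.

* *Move A:* Set $a=K(t)$ until $t_A=\min\{T_N^{+1},T_N^{-1}\}$. Let $\sigma$ be the sign that attains the minimum.
* *Move B:* Set $a=-\sigma K(t)$ until $t_B=\inf\{t>t_A:\ \sigma(q_1(t)-q^0)\le0\}$.

The gain $K$ is piecewise constant, starts at zero, and is updated by two rules. Here $K^-$ is its value just before the update.

(U1) At each time $t\in[t_A,t_B)$ that equals some $T_k^\sigma$, let $\Delta$ be the least positive difference between two of the numbers $0,T_1^\sigma,T_2^\sigma,\dots$ not exceeding $t$. Set

$$K=\kappa(CM),\qquad M=P(K^-)+(2Y+\mu)/\Delta.\tag{13}$$

(U2) At each clock time $T_0(1-2^{-k})$, $k\ge1$, add $4^k$ to $K$. If both rules apply, (U1) is applied first.

The gain is nondecreasing. At $t_B$, put $\Psi=CP(K(t_B^-))$. Throughout the learning phase, the bounds supplied to the inner loop are $A=|a|$ and $A'=0$.

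**3) Outer loop, tracking phase.** The last update occurs at $t_B$. Define

$$K_*=\kappa(\Psi+r_1+2\lambda/T_0),\qquad B_*=\Psi+r_1+P(3K_*),\qquad \tau=\min\{T_0/4,\ \eta/(2B_*)\}.$$

For $t\ge t_B$, let

$$\tau\dot a=-a-3K_*\operatorname{sat}\big((q_1-r)/\eta\big),\qquad a(t_B)=0,\tag{14}$$

where $\operatorname{sat}$ is the unit saturation. The bounds supplied are $A=3K_*$ and $A'=6K_*/\tau$.

*Remark 1:* A solution consists of a locally absolutely continuous state and readings obeying (3), such that the closed-loop differential equations hold almost everywhere. For (4), we allow as usual any reading between the two adjacent levels when a state lies on a threshold. This preserves (3) and covers sliding motions. Each stage is then an upper semicontinuous differential inclusion with compact convex values, so it has local solutions [15]. At an event defined by an infimum, the reading at that instant is taken to be a limit of the readings that trigger the event. By Theorem 1, these solutions extend to $[0,\infty)$.

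### C. Main results

***Theorem 1:*** Let Assumptions 1–4 hold, and let $\varepsilon,T>0$. For every $\theta$, $\Theta$ and initial state, every solution of (1) under the above controller has the following properties.

1) There are finitely many stages, and $x$ and $u$ are bounded.

2) $|e(t)|\le2m\delta+\varepsilon$ for all $t\ge0$.

3) $|e(t)|\le(1+\rho(t))\delta+\varepsilon$ for all $t\ge T$.

*Proof:* We work up to the first time, if any, at which $|x_1|=Y$. The estimates below give 2) on this interval. By (7), they then give $|x_1|\le Y-1$, so that time never occurs.

*Step 1: The inner loop.* Within stage $j$, define

$$\alpha_1=a+w,\qquad z_i=x_i-\alpha_{i-1},\qquad \alpha_i=-\gamma_iz_i,\qquad i=2,\dots,n.$$

Induction on $i$ gives $|z_i(t_j)|\le\nu_i$ and $|\hat z_i-z_i|\le\nu_i$. By continuity, an alarm therefore requires $|z_i|\ge\nu_i+1$ for some $i$. In particular, it cannot occur at $t_j$. By (11), throughout any stage,

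$$|z_i|\le3\nu_i+1,\qquad |u|\le\gamma_n(2\nu_n+1).\tag{15}$$

Now suppose that $j\ge\Theta$, and let $\Omega=\{|z_i|\le\nu_i+1,\ i=2,\dots,n\}$. While $z\in\Omega$, induction gives, almost everywhere,

$$\|\bar x_i\|_\infty\le X_i,\qquad \max\{|f_i|,g_i,1/g_i\}\le\Gamma_i,\qquad |\dot\alpha_{i-1}|\le S_{i-1}.$$

Suppose also that $z_i\ge\nu_i+1-1/\gamma_i$. If $i<n$, then $x_{i+1}=z_{i+1}-\gamma_iz_i\le b+2-\gamma_i$. If $i=n$, then $u\le-\gamma_n(z_n-\nu_n)\le1-\gamma_n$. In both cases, (9) yields

$$\dot z_i=f_i+g_ix_{i+1}-\dot\alpha_{i-1}\le-1.$$

The opposite face is symmetric. Hence $z$ cannot reach the boundary of $\Omega$, and no alarm occurs in a stage with $j\ge\Theta$. There are thus finitely many alarms. Property 1) will follow from (15) once the number of updates is shown to be finite.

*Step 2: Reduction to a scalar equation.* By (15), $x_2=a+z_2+w$ with $|z_2|\le D$ in every stage. The choice of $h$ gives

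$$\dot x_1=\psi(x_1)+v+\omega,\qquad v=f_1+g_1(a+z_2),\quad \omega=g_1w,\quad \int|\omega|\,dt\le\mu,\tag{16}$$

where the integral extends over all stages. For either sign $\sigma$ and any $A,B\ge0$, (8) implies

$$\sigma a\le A\ \Rightarrow\ \sigma v\le P(A),\qquad \sigma a\le-\kappa(B)\ \Rightarrow\ \sigma v\le-B.\tag{17}$$

Suppose that $x_1$ crosses an interval $J$ upwards during $[s,t]$, and that $v\le M$ during this time. Let $E=\{\xi\in J:\psi(\xi)<-M\}$. The substitution formula for absolutely continuous functions gives

$$\operatorname{meas}E=\int_s^t\mathbf 1_E(x_1)\,\dot x_1\,dt'\le\int_s^t|\omega|\,dt'\le\mu.\tag{18}$$

Likewise, a downward crossing with $v\ge-M$ shows that $\{\xi\in J:\psi(\xi)>M\}$ has measure at most $\mu$.

Finally, (3) and the continuity of $x_1$ give

$$\sigma(x_1(t)-q^0)\le k\eta+\delta\ \ \text{for }t\le T_k^\sigma,\qquad \sigma\big(x_1(T_k^\sigma)-q^0\big)\ge k\eta-\delta,\tag{19}$$

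the second inequality whenever $T_k^\sigma$ is reached. In particular, $T_N^\sigma>0$.

Steps 3–5 establish the following properties of the learning phase, with $L=2m\delta+(m+3)\eta$:

$$t_B\le T_0,\qquad \|\psi\|_I\le\Psi,\qquad |x_1(t_B)-x^0|\le\lambda,\qquad |x_1-x^0|\le L\ \text{ on }[0,t_B].\tag{20}$$

*Step 3: Learning for $m=1$.* Fix $\sigma$, and let $k$ be the least index with $T_k^\sigma>0$. Then $\sigma(x^0-q^0)\ge(k-1)\eta-\delta$. This follows from (19) if $k\ge2$, and from (3) if $k=1$. Since $t_B\le T_k^\sigma$, (19) gives $\sigma(x_1-x^0)\le\lambda$ on $[0,t_B]$. This holds for both signs.

By (16) and (17), the time average of $\psi(x_1)$ over $[0,t_B]$ has modulus at most $P(0)+(\lambda+\mu)/t_B$. This average is a value of $\psi$ on $I$. Since $\varphi$ has no zeros, (12) bounds $\|\psi\|_I$, and (20) follows.

*Step 4: Termination and the bound $\Psi$ for $m\ge2$.* The interval between clock times $k$ and $k+1$ has length $2^{-k-1}T_0$. If it lies within one move, then $a$ has constant sign and $|a|\ge4^k$ on it. For large $k$, (16) and (17) force $x_1$ to travel at least

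$$\Big(\frac{4^k-D}{G}-G-\|\psi\|_I\Big)2^{-k-1}T_0-\mu>2Y,$$

which is impossible. Hence both moves end before $T_0$, after finitely many uses of (U2). By (19), only finitely many levels are hit, so (U1) is also used finitely often.

Assume from now on that $\sigma=+1$. The other case follows by reflection, since the sign of $a$ during Move A is not used below. By (19) and the definition of $t_B$,

$$x^0\le q^0+\delta,\qquad x_1(t_A)\ge q^0+\delta+\eta,\qquad |x_1(t_B)-q^0|\le\delta.$$

Thus $|x_1(t_B)-x^0|\le2\delta$, and the interval $J=[q^0+\delta,q^0+\delta+\eta]$ is crossed in both directions. By (17) and (18), $|\psi|\le P(K(t_B^-))$ on a subset of $J$ of measure at least $\eta-2\mu\ge\eta/2$. Lemma 2(a) gives $\|\psi\|_I\le\Psi$.

*Step 5: The excursion for $m\ge2$.* During Move A, (19) gives $|x_1-x^0|\le4\delta+\eta<L$. During Move B, $x_1\ge q^0-\delta\ge x^0-2\delta$. It remains to exclude that $x_1$ first reaches $x^0+L$ at a time $t^*$ in Move B. Suppose that it does.

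Choose $c_1\in q^0+\eta\mathbb Z$ with $x^0+\delta+\eta\le c_1<x^0+\delta+2\eta$. Put $c_k=c_1+(k-1)\lambda$ for $k\le m$. Since $c_1\ge q^0+\eta$, all these levels are among those monitored by the controller. Let $\tau_k$ be the hitting time of $c_k$, and let $\tau_0=0$. We have

$$c_m\ge q^0+\lambda,\qquad c_m+\delta<x^0+L-2\eta.\tag{21}$$

Together with (19), this gives $t_A\le\tau_m<t^*$. Hence (U1) is applied at $\tau_m$. Let $K^-,\Delta,M$ be the values used in that update.

By (19), $|x_1(\tau_k)-c_k|\le\delta$. Since $c_1-\delta>x^0$ and $\lambda>2\delta$, the times $\tau_0,\dots,\tau_m$ are distinct. Therefore $\tau_k-\tau_{k-1}\ge\Delta$. Define the windows

$$W_1=[x^0-2\mu,\ c_1+\delta],\qquad W_k=[c_{k-1}-\delta-2\mu,\ c_k+\delta],\quad 2\le k\le m.$$

We claim that each $W_k$ contains a point $\xi_k$ with $\psi(\xi_k)\le M$. Suppose instead that $\psi>M$ on $W_k$. Before $\tau_m$ we have $|v|\le P(K^-)$. So, during $[\tau_{k-1},\tau_k]$ and while $x_1\in W_k$,

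$$\dot x_1>(2Y+\mu)/\Delta+\omega.$$

At $\tau_{k-1}$, the state lies in $W_k$, at least $2\mu$ above its left end. It can decrease by at most $\mu$, so it cannot leave on the left. By (19), it cannot leave on the right before $\tau_k$. Integration gives $x_1(\tau_k)-x_1(\tau_{k-1})>2Y$, which is impossible. This proves the claim.

Take $[\alpha,\alpha']=[x^0,x^0+L]\subset I$. By (21), the points $\xi_k$ lie in $I\cap[\alpha-2\mu,\alpha'-\eta]$. They satisfy (6), because $c_1-\delta\ge x^0+\eta$ and $\lambda-2\delta-2\mu=\eta-2\mu\ge\eta/2$.

Moreover, $a\le K^-$ on $[0,t^*)$, since $a\le0$ in Move B. Thus $v\le M$ there. By (18), $\psi\ge-M$ on $[\alpha,\alpha']$ except on a set of measure at most $\mu$. Lemma 2(b) now gives $\|\psi\|_I\le CM$.

On $(\tau_m,t^*)$, the update (13) ensures $a\le-\kappa(CM)$. By (16) and (17), $\dot x_1\le\omega$ there. Consequently,

$$x_1(t^*)\le c_m+\delta+\mu<x^0+L,$$

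a contradiction. This completes the proof of (20).

Since $|y^*-x^0|\le\eta$ on $[0,2T_0]$, (20) gives 2) on $[0,t_B]$ for every $m\ge1$.

*Step 6: Tracking.* Let $z_1=x_1-r$, so that $e=z_1+\rho\,(q^0-x^0)$. We prove the upper bounds; the lower bounds are symmetric.

If $z_1(t)\le\delta+3\eta$, then $e(t)\le(1+\rho(t))\delta+3\eta$, which suffices for both 2) and 3). Otherwise, let $(s,t]$ be the largest interval with $s\ge t_B$ on which $z_1>\delta+\eta$. The saturation in (14) equals one there. Hence $a\le-3K_*+6K_*\exp(-2)\le-K_*$ from time $s+2\tau$ onwards.

By (16) and (17), $\dot z_1\le B_*+\omega$ before $s+2\tau$, and $\dot z_1\le-2\lambda/T_0+\omega$ afterwards. Therefore

$$z_1(t)\le z_1(s)+2\eta-\frac{2\lambda}{T_0}\max\{0,t-s-2\tau\}.\tag{22}$$

If $s>t_B$, then $z_1(s)=\delta+\eta$, and (22) contradicts $z_1(t)>\delta+3\eta$. So $s=t_B$, and (20) gives $z_1(s)\le\delta+\lambda+\eta$. If $t\ge2T_0$, then $t-s-2\tau\ge T_0/2$, and (22) gives the same contradiction. Thus $t<2T_0\le T$, which proves 3).

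For the remaining times $t<2T_0$, (20) and (22) give

$$e(t)\le e(t_B)+2\eta+2T_0\rho_M\delta\le(\lambda+\eta)+3\eta=2\delta+5\eta\le2m\delta+\varepsilon.$$

This proves 2). There are no updates after $t_B$, so 1) holds as well. ∎

*Remark 2:* The factor $\Theta$ does not enter the radius. Each failed inner stage is detected while the states are still bounded, and all the restarts together contribute at most $\mu$ to the integral in (16). The cost lies in the input and the other states, whose bounds are not uniform over the plants. The controller also needs exact event times and delay-free action, and $\mu$ and $C$ come from a compactness argument.

## III. Optimality of the performance radius

### A. Admissible controllers

From now on, the readings are produced by the uniform quantizer (4). A controller is *admissible* if it is deterministic, causal, and free of instantaneous blow-up. Causality means that $u$ on $[0,t)$ is determined by the readings on $[0,t)$.

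The last requirement has the following meaning. At time zero, and after each jump of a piecewise constant reading, the input stays measurable and bounded for some positive time if the reading is then held. No continuity, finite memory or uniform input bound is required. The controller of Section II is admissible.

### B. Main results

***Theorem 2:*** Let Assumptions 2 and 4 hold. Fix $x^0\in[-\delta,\delta)$, $c\in(0,1]$ and $\varepsilon>0$. For every admissible controller, there exist $\theta\in\mathbb R^m$ and a Lipschitz function $f_1(x_1)$ with $|f_1|\le c$ such that the plant with

$$f_2=\dots=f_n=0,\qquad g_1=\dots=g_n=1,\qquad x(0)=[x^0,0,\dots,0]^T$$

has a closed-loop solution satisfying $\sup_t e(t)\ge(2m-1)\delta-x^0-\varepsilon$.

Consequently, for the class of Assumptions 1, 2 and 4, the quantizer (4) and admissible controllers,

$$\boxed{R^*=2m\delta=ml.}\tag{23}$$

*Proof:* We first fix the readings, and then construct a plant that produces them. We may assume $c<\delta$. Put $s_0=x^0$ and $s_k=\zeta_k$ for $1\le k\le m$, and let $J_k=[s_k,s_{k+1}]$ for $0\le k\le m-1$.

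*Step 1: The readings.* Present the controller with

$$q_1(t)=kl\ \text{ on }[t_k,t_{k+1}),\quad k=0,\dots,m-1,\qquad q_2=\dots=q_n=0.\tag{24}$$

By admissibility, the times $0=t_0<\dots<t_m\le1$ can be chosen successively so that the resulting input $u^*$ is bounded and $\int_0^{t_m}|u^*|\,dt\le c/2$. We also require $|y^*-x^0|\le\varepsilon$ on $[0,t_m]$.

Let $x_n^*,\dots,x_2^*$ be the successive integrals of $u^*$ from zero. They are Lipschitz and bounded by $c/2<\delta$, so their quantized values are zero.

*Step 2: A drift with prescribed zeros.* Let

$$Z=\{s_k:\ 0\le k\le m-2,\ k\equiv m\ (\mathrm{mod}\ 2)\}.$$

Each of $J_0,\dots,J_{m-2}$ has an endpoint in $Z$. If $s_0$ is given weight one and the other points weight two, then $Z$ has total weight $m-1$.

For small $\beta>0$, choose $0\ne p_\beta\in\mathcal V$ vanishing on $Z$ and at the points $s+\beta$, $s\in Z\setminus\{s_0\}$. These are $m-1$ linear conditions. By Lemma 1, $p_\beta$ has no other zeros in $[s_0,s_m]$ and changes sign at each interior zero. Normalize it to have maximum norm one on $[s_0,s_m]$ and to be nonnegative there outside the intervals $(s,s+\beta)$.

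A subsequential limit $p\in\mathcal V$ as $\beta\to0$ is nonzero, is nonnegative on $[s_0,s_m]$, and vanishes on $Z$. For $m=1$, simply take $p=|\varphi|$.

*Step 3: Matching the crossing times.* Since $p$ has finitely many zeros, dominated convergence gives $\Lambda>0$ such that

$$\int_{J_k}\frac{d\xi}{\Lambda p(\xi)+c/2}<t_{k+1}-t_k,\qquad 0\le k\le m-1.\tag{25}$$

For $k\le m-2$, the Lipschitz function $p$ vanishes at an endpoint of $J_k$, so $1/p$ is not integrable on $J_k$. Hence there is $d_0\in(0,c/2)$ such that

$$\int_{J_k}\frac{d\xi}{\Lambda p(\xi)+d_0}>t_{k+1}-t_k,\qquad 0\le k\le m-2.\tag{26}$$

Choose a Lipschitz function $\chi:[s_0,s_m]\to[0,1]$ that vanishes at every $s_k$ and equals one outside small neighborhoods of these points. Take the neighborhoods so small that (25) remains true with $c/2$ replaced by $d_0+(c/2-d_0)\chi$. On $J_k$, define

$$d(\xi)=d_0+\beta_k(c/2-d_0)\chi(\xi).$$

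For $k\le m-2$, the intermediate value theorem gives $\beta_k\in(0,1)$ for which $\int_{J_k}(\Lambda p+d)^{-1}d\xi=t_{k+1}-t_k$. Set $\beta_{m-1}=1$. Then $d$ is Lipschitz and $d_0\le d\le c/2$.

The solution $x_1^*$ of $\dot\xi=\Lambda p(\xi)+d(\xi)$, $\xi(0)=x^0$, is strictly increasing. It reaches $s_k$ exactly at $t_k$ for $k\le m-1$, and it reaches $s_m$ at some time $t'<t_m$. Its inverse is Lipschitz.

*Step 4: The plant.* Choose $\theta$ with $\theta^T\varphi=\Lambda p$, and define

$$f_1(\xi)=d(\xi)-x_2^*\big((x_1^*)^{-1}(\xi)\big),\qquad \xi\in[s_0,s_m].$$

Extend $f_1$ continuously by constants. It is Lipschitz and satisfies $|f_1|\le c$.

The function $x^*$ solves (1) with input $u^*$, and its quantized values on $[0,t')$ are (24). By causality, it is a closed-loop solution. All its threshold crossings are transversal, so no sliding motion is involved. As $t\uparrow t'$, we have $x_1^*(t)\to(2m-1)\delta$, which gives the stated bound.

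These plants satisfy Assumption 1. Letting $x^0\downarrow-\delta$ and $\varepsilon\downarrow0$ gives $R^*\ge2m\delta$. Theorem 1 gives the reverse inequality. ∎

*Remark 3:* The two proofs count the same zeros. A zero without sign change at a threshold uses two degrees of freedom and slows the passage through two cells. After one coefficient is reserved for the scale $\Lambda$, the other $m-1$ conceal that scale for $m-1$ cells. The next cell is crossed before any new reading arrives.

*Remark 4:* Assumption 2 cannot be weakened to linear independence. The single function $\varphi(\xi)=\cos^2(\pi\xi/l)$ vanishes at every threshold. Steps 1, 3 and 4 above then apply with $p=\varphi$ to any number of cells, and no finite radius is enforceable.

## IV. Necessity of the growth envelope

Assumption 1 allows an unknown factor in every equation except the first. This exception is necessary. Apply Theorem 2 to polynomials of arbitrarily high degree, and extend the total drift by constants outside $[s_0,s_m]$. The resulting drifts are bounded, so they satisfy $|f_1|\le\Theta F$ for some $\Theta$. Thus no finite radius is enforceable if the unknown factor is also allowed in the first equation.

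The envelope itself cannot be dropped from any equation, even if only boundedness is required.

***Theorem 3:*** Fix $i\in\{1,\dots,n\}$, and use the quantizer (4). Let $\theta=0$, $g_1=\dots=g_n=1$, and $f_j=0$ for $j\ne i$. Let $x_i(0)=-\delta$, with all other initial states zero. For every admissible controller, there is a locally Lipschitz function $f_i(x_i)$ for which a closed-loop solution escapes in finite time.

*Proof:* Present the readings $q_i=kl$ on $[t_k,t_{k+1})$ for all $k\ge0$, with $t_0=0$ and all other readings zero. Choose the durations $\Delta_k=t_{k+1}-t_k$ successively, so small that the input $u^*$ is bounded on each interval and

$$\sum_k\int_{t_k}^{t_{k+1}}|u^*|\,dt<\delta,\qquad \sum_k(2k+1)\Delta_k<1.\tag{27}$$

The states with index above $i$ are iterated integrals of $u^*$, so they stay in $(-\delta,\delta)$. Let $x_{i+1}^*$ be the resulting input to equation $i$, and let $B_k$ bound its modulus on $[t_k,t_{k+1})$.

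Choose numbers $N_k$ with $\min\{N_k,N_{k+1}\}>B_k+l/\Delta_k$. On $[\zeta_k,\zeta_{k+1}]$, set

$$f_i(\xi)=N_k+(N_{k+1}-N_k)\frac{\xi-\zeta_k}{l}-\beta_k\min\{\xi-\zeta_k,\ \zeta_{k+1}-\xi\}.$$

To select $\beta_k\ge0$, temporarily extend this piece continuously by constants, and solve $\dot\xi=f_i(\xi)+x_{i+1}^*(t)$ with $\xi(t_k)=\zeta_k$. For $\beta_k=0$, we get $\xi(t_{k+1})>\zeta_{k+1}$. For large $\beta_k$, the solution cannot pass the midpoint of the cell. By continuous dependence, some $\beta_k$ gives $\xi(t_{k+1})=\zeta_{k+1}$. The velocity is positive near both endpoints and outside the cell, so this solution lies in $[\zeta_k,\zeta_{k+1})$ during $[t_k,t_{k+1})$.

The pieces, together with $f_i=N_0$ on $(-\infty,\zeta_0]$, form a locally Lipschitz function. Since $|x_i|\le(2k+1)\delta$ on $[t_k,t_{k+1})$, (27) keeps the states with index below $i$ in $(-\delta,\delta)$. Thus the plant produces the prescribed readings. Finally, $x_i(t_k)=\zeta_k\to\infty$ while $t_k<1$. ∎

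*Remark 5:* With exact states, the approximation-free controller of [3] handles the plants of Theorem 3 without knowing $f_i$. With a fixed uniform quantizer, however fine, some prior restriction on growth is needed by every admissible controller, and not only by BFPPC.

## V. Illustrative example

The following example is analytical; no numerical simulation is reported. Take the first example of [10], with $l=0.1$, and make its coefficients unknown:

$$\dot x_1=\theta_1+\theta_2x_1+\theta_3x_1^2+f_1(x_1)+x_2,\qquad \dot x_2=\vartheta\,x_1x_2^2+u.$$

Here $f_1$ is any continuous function with $|f_1|\le1$, such as the term $-\sin x_1$ of [10]. The assumptions hold with $m=3$, $F(s)=1+s^3$ and $\Theta=\max\{1,|\vartheta|\}$.

By Theorem 1, one controller ensures $|e|\le0.3+\varepsilon$ for all values of the four coefficients. After any prescribed time, it ensures $|e|\le0.05(1+\rho)+\varepsilon$.

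By Theorem 2, the value $0.3$ cannot be reduced. The unfavorable drift is $\Lambda(x_1-0.05)^2$ plus an arbitrarily small $f_1$. Starting near $-0.05$, the output slows down on both sides of the threshold $0.05$. It then crosses $0.15$ and reaches $0.25$ before the input can stop it. The coefficient $\vartheta$ has no effect on the optimal radius.

## VI. Conclusion

For uniformly quantized strict-feedback systems satisfying Assumptions 1, 2 and 4, the infimal radius that an admissible controller can enforce is exactly $m$ cells. The upper bound comes from a restarted barrier-free inner loop and an outer loop that bounds the drift from crossing times. The lower bound comes from drifts whose zeros lie on the quantizer thresholds. Unknown factors in the other equations do not change the radius, but their growth envelope cannot be removed. Randomized controllers and input constraints are not covered by these results.
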